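# The Choice of Transport Changes the Complexity of Riemannian SVRG on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian SVRG carries a gradient correction from a snapshot to the current iterate. On Wasserstein space, every map between the two measures does this isometrically, and Yi and Wang use the map that follows the particles. We ask whether this choice affects the complexity, and show that it does. Consider $N$ convex smooth components with condition number $\kappa$. If the correction follows the particles, a four-dimensional Gaussian problem requires $\Omega(\kappa\sqrt{N/\log N})$ component gradients, for every step size and all epoch lengths. Near the optimum of Gaussian problems, this is tight up to logarithms. If the correction is carried by optimal transport, the complexity is $O((N+\kappa)\log\epsilon^{-1})$, and momentum reduces it to the optimal Euclidean rate $O((N+\sqrt{N\kappa})\log\epsilon^{-1})$. These upper bounds are global, contain no dimension or curvature factor, and allow a log-Sobolev inequality in place of strong convexity.

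## 1 Introduction

Sampling from $\mu\propto\exp(-\frac1N\sum_jV_j)$ can be posed as a finite-sum minimization of the KL divergence over Wasserstein space. Yi and Wang (2024) apply Riemannian SVRG to this problem and derive a continuous flow from it. For that flow they state a complexity of $O((N+\gamma^{-1}N^{2/3})\log\epsilon^{-1})$, under a log-Sobolev inequality with constant $\gamma$ and a Hessian condition along the trajectory.

Their algorithm must move a vector field $u$ from the snapshot $\tilde\pi$ to the iterate $\pi$. They use $u\circ\psi$, where $\psi$ pushes $\pi$ forward to $\tilde\pi$. Every such $\psi$ preserves the Riemannian norm, so isometry does not determine the algorithm. Their derivation lets $\psi$ return each particle to its position at the start of the epoch. We call this the *path transport*, and ask:

> **Does the choice of $\psi$ change the complexity of SVRG, and which choice is right?**

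We study convex components, for which Euclidean SVRG has complexity $N+\kappa$. Wasserstein space has a feature with no Euclidean counterpart: particles can move while their distribution stays fixed, for example by rotating inside an isotropic Gaussian. The objective does not resist this motion. Under the path transport, however, the motion increases the variance of the gradient estimator, and the added noise increases the motion. We prove that this feedback grows exponentially within an epoch. Matching the particles to the snapshot by optimal transport removes it.

The table gives the number of component gradients needed to reduce the expected error by a factor of ten.

| Transport | Complexity | Result |
|---|---|---|
| Path | $\Omega(\kappa\sqrt{N/\log N})$ | Theorem 1 |
| Optimal | $O(N+\kappa)$ | Theorem 2 |
| Optimal, with momentum | $O(N+\sqrt{N\kappa})$ | Theorem 3 |

The first two rows apply to algorithms that differ only in the transport. At $\kappa=N$ they are separated by a factor of order $\sqrt{N/\log N}$.

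## 2 Related Work

**Riemannian Optimization.** Zhang et al. (2016) extend SVRG (Johnson and Zhang, 2013) to manifolds. Up to the factor $\log\epsilon^{-1}$ and curvature constants, their bounds are $N+\kappa^2$ and $N+N^{2/3}\kappa$. R-SPIDER achieves $N+\sqrt N\kappa$ (Zhang et al., 2018). These results, like that of Yi and Wang, allow nonconvex components, which our upper bounds do not. Sato et al. (2019) and Jiang et al. (2017) prove convergence when parallel transport is replaced by cheaper operations. We show that a natural isometric replacement loses a polynomial factor.

**Optimization over Measures and Sampling.** Salim et al. (2020) analyze a gradient step on the potential followed by a JKO step on the entropy. Our Proposition 3 extends their discrete variational inequality. Nylöf et al. (2026) and Ushiyama et al. (2026) obtain accelerated methods, whose full-gradient versions cost $N\sqrt\kappa\log\epsilon^{-1}$ under strong convexity. They work in a Hilbert space of maps from a fixed reference measure, where Euclidean finite-sum methods could also be run. That approach uses a different proximal operator and a metric that dominates $W_2$. We use ordinary JKO steps and need growth only in $W_2$.

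Variance reduction has also been used in particle-based and Gaussian variational inference (Zhu et al., 2020; Luu et al., 2024). Finite-sum samplers such as that of Chen et al. (2026) count pointwise queries, so their dimension-dependent bounds are not comparable with ours.

**Accelerated Variance Reduction.** The Euclidean rate $N+\sqrt{N\kappa}$ is attained, for example, by Katyusha (Allen-Zhu, 2017). We borrow geometric epoch lengths from Lei and Jordan (2017), and momentum between epochs from Allen-Zhu (2018). From Carmon et al. (2022) we take the separation of the snapshot from the starting point, and the cancellation of the variance against a Bregman term. Wasserstein extrapolation is studied by Gallouët et al. (2024). Chen et al. (2025) use semiconcavity of $W_2^2$ for acceleration in continuous time.

## 3 Preliminaries

Let $\mathcal P$ be the probability measures on $\mathbb R^d$ with finite second moment, and let $W$ be the quadratic Wasserstein distance. We represent measures by random vectors, called particles. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for their $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. The symbols $\mathbb E$ and $\mathbb P$ refer only to the random choices of the algorithm.

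We minimize
$$F=f+H,\qquad f=\frac1N\sum_{j=1}^Nf_j,\qquad H(\pi)=\int\pi\log\pi,$$
where $H(\pi)=\infty$ if $\pi$ has no density. We assume that a minimizer $\mu$ exists and set $\mathcal E(\pi)=F(\pi)-F(\mu)$. For potentials, meaning $f_j(\pi)=\int V_j\,d\pi$, we have $\mathcal E(\pi)=D_{KL}(\pi\|\mu)$.

**Assumption 1.** Each $f_j$ has gradient fields $\operatorname{grad}f_j(\pi)\in L^2(\pi)$. Write $\nabla f_j(X)=\operatorname{grad}f_j(\pi)(X)$ for $X\sim\pi$. For every coupling $X\sim\pi$, $Y\sim\nu$,
$$0\le D_j(Y,X):=f_j(\nu)-f_j(\pi)-\langle\nabla f_j(X),Y-X\rangle\le\frac L2\|Y-X\|^2.$$

**Assumption 2.** For some $\gamma>0$ and all $\pi\in\mathcal P$, we have $\mathcal E(\pi)\ge\frac\gamma2W^2(\pi,\mu)$.

Put $\kappa=L/\gamma$ and $D=\frac1N\sum_jD_j$. For potentials, Assumption 1 holds if each $V_j$ is convex and $L$-smooth. Assumption 2 is then Talagrand's inequality, which follows from the log-Sobolev inequality with constant $\gamma$ (Otto and Villani, 2000).

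We need the following standard property of the JKO step.

**Lemma 1** (Ambrosio et al., 2008, Theorem 4.1.2, Lemma 9.2.7 and Proposition 9.3.9). *For $\rho\in\mathcal P$ and $\eta>0$, the functional $H+W^2(\cdot,\rho)/(2\eta)$ has a unique minimizer $J_\eta\rho$. For all $\nu\in\mathcal P$,*
$$H(J_\eta\rho)+\frac{W^2(J_\eta\rho,\nu)}{2\eta}\le H(\nu)+\frac{W^2(\rho,\nu)-W^2(\rho,J_\eta\rho)}{2\eta}.$$

We describe a transport by a coupling $(X,Y)$. The choice $Y=\psi(X)$ gives $u\mapsto u\circ\psi$.

> **Algorithm 1: Riemannian SVRG with a chosen transport**
>
> **Input:** $\tilde\pi_0$ with $\mathcal E(\tilde\pi_0)<\infty$, step size $\eta$, epoch lengths $M_0,\dots,M_{I-1}\ge1$.
>
> In epoch $i$, compute all $\operatorname{grad}f_j(\tilde\pi_i)$, set $\pi=\tilde\pi_i$, and repeat the following $M_i$ times.
>
> 1. Choose a coupling $X\sim\pi$, $Y\sim\tilde\pi_i$.
> 2. Draw a fresh uniform index $\xi$ and set $Z=X-\eta(\nabla f_\xi(X)-\nabla f_\xi(Y)+\nabla f(Y))$.
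> 3. Take an entropy step. The *explicit* step is $X^+=Z-\eta\nabla\log\pi(X)$. The *implicit* step moves $Z$ to $X^+\sim J_\eta(\operatorname{Law}Z)$ by the optimal plan.
> 4. Replace $\pi$ by $\pi^+=\operatorname{Law}X^+$.
>
> The last iterate of the epoch is $\tilde\pi_{i+1}$.

All particles share the index $\xi$, so the iterates are random measures. The *cost* is the number of component gradient fields computed. It equals $NI+T$, where $T=\sum_iM_i$.

## 4 Riemannian SVRG with Path Transport

### 4.1 Constructing the Path Transport

The path transport begins each epoch with $X=Y$ and passes the pair $(X^+,Y)$ to the next step. With potentials and the explicit step, this is Algorithm 2 of Yi and Wang with the transport chosen in their Appendix C. We analyze both entropy steps on the following problem.

**Example 1.** Let $N$ be even, $\kappa\ge400$, $L=400$ and $\gamma=L/\kappa$. Define $m\times m$ matrices $S_1,\dots,S_{N/2}$ in one of two ways:

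- **(a)** $m=1$ and $S_j=1$.
- **(b)** $m=2^{N/2}$ and $S_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}_2^{\otimes(N/2-j)}$.

They are symmetric and orthogonal, and in (b) they pairwise anticommute. Set $S_{j+N/2}=-S_j$. On $\mathbb R^m\times\mathbb R^3$, let
$$V_j(x',x_1,x_2,x_3)=\tfrac12x'\cdot(\mathrm{Id}+S_j)x'+\tfrac12x_1^2+\tfrac\gamma2x_2^2+\tfrac L2x_3^2.$$
Each $V_j$ is convex and $L$-smooth, and their average is $\gamma$-strongly convex. Both assumptions therefore hold. We call $(x',x_1)$ the *block*. It is standard Gaussian under $\mu$.

For $a,\omega\in\mathbb R^m$, write
$$\delta(a,\omega)=\begin{pmatrix}0&a+\omega\\(a-\omega)^\top&0\end{pmatrix}.$$
The initial law depends on a small $t>0$. Its block is $(\mathrm{Id}+t\delta(e,0))G$, where $e$ is a unit vector and $G$ is standard Gaussian. Independently, $x_2$ and $x_3$ have their target laws shifted by $2t/\sqrt\gamma$ and $2t/\sqrt L$.

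**Proposition 1.** *In Example 1, use the path transport with $\eta<1/200$ and fix a finite sequence of indices. At each step, the block of $X$ is $(\mathrm{Id}+t\delta(a,\omega)+O(t^2))G$ for some $(a,\omega)$. Its KL divergence from the standard Gaussian is $2t^2|a|^2+O(t^3)$.*

*Let $(\tilde a,\tilde\omega)$ be the values at the snapshot, and put $w=\omega-\tilde\omega-\tilde a$. Then $w=-a$ at the start of each epoch, and within the epoch*
$$a^+=qa-\alpha S_\xi(a+w),\qquad w^+=w-\alpha'S_\xi(a+w).\tag{1}$$
*For either entropy step, $\eta\le1-q\le2\eta$ and $0.49\eta\le\alpha\le\eta/2\le\alpha'\le0.51\eta$.*

Here $a$ is the covariance error and $\omega$ is an infinitesimal rotation. The recursion damps $a$ but not $w$, although both contribute to the noise.

### 4.2 Convergence under the Path Transport

For a realization of the indices, define the local error ratio
$$R=\liminf_{t\to0}\frac{D_{KL}(\tilde\pi_I\|\mu)}{D_{KL}(\tilde\pi_0\|\mu)}.$$

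**Theorem 1.** *Run Algorithm 1 on Example 1 with the path transport and either entropy step. For every $\eta>0$ and all epoch lengths satisfying*
$$NI+T\le K:=10^{-5}\kappa\sqrt{N/\log N},$$
*we have $\mathbb ER\ge1/4$. In case (b), we also have $\mathbb P(R\ge1/4)\ge1-\kappa N^{-3/2}$.*

The proofs for this section are in Appendix A. By Fatou's lemma, the expected error is at least one fifth of the initial error for all small $t$. Case (a) gives this in dimension four. Case (b) shows that, for $\kappa\ll N^{3/2}$, the slowdown occurs on typical runs.

**Remark 1.** Suppose that the epoch lengths are random and independent of the indices, with expected cost at most $K/2$. Markov's inequality then gives $\mathbb ER\ge1/8$. Thus the lower bound also covers the geometric epoch lengths of Section 5.

The next result shows that $\sqrt N\kappa$ is the correct local order for the algorithm of Yi and Wang.

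**Proposition 2.** *Let the $V_j$ be any convex $L$-smooth quadratics with $\gamma$-strongly convex average. Start from the law of $y+tu(y)$, where $y\sim\mu$ and $u\ne0$ is affine with symmetric linear part. With the path transport, the explicit step, $M_i=N$ and $\eta=1/(2L\sqrt N)$,*
$$\lim_{t\to0}\frac{\mathbb E D_{KL}(\tilde\pi_I\|\mu)}{D_{KL}(\tilde\pi_0\|\mu)}\le2\kappa\left(1-\tfrac23\big(1-e^{-\sqrt N/(2\kappa)}\big)\right)^I.$$
*This is at most $\epsilon$ at cost $O((N+\sqrt N\kappa)\log(2\kappa/\epsilon))$.*

The rate $N+\sqrt N\kappa$ is the Euclidean SVRG rate for a strongly convex sum of *nonconvex* components (Allen-Zhu, 2018). Hence the path transport loses the benefit of component convexity.

## 5 Riemannian SVRG with Optimal Transport

### 5.1 Constructing the Algorithm

We now choose an optimal coupling in line 1 of every step. We use the implicit entropy step, since the explicit one can lose regularity for non-Gaussian measures (Xu and Li, 2024).

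The choice of coupling is motivated by an inequality valid for all couplings. For a snapshot $\tilde\pi$ with $\mathcal E(\tilde\pi)<\infty$ and $0<\theta\le1/2$, let
$$\Phi(\pi)=\theta W^2(\pi,\mu)+(1-\theta)W^2(\pi,\tilde\pi).$$

**Proposition 3.** *Under Assumption 1, let $\eta=1/(3L)$. An implicit step from any $\pi\in\mathcal P$, with any coupling $X\sim\pi$, $Y\sim\tilde\pi$, satisfies*
$$\mathbb E\left[\mathcal E(\pi^+)+\frac{\Phi(\pi^+)}{2\eta}\right]\le(1-\theta)\mathcal E(\tilde\pi)+\frac{\Phi(\pi)}{2\eta}+\frac{1-\theta}{2\eta}\left(\|X-Y\|^2-W^2(\pi,\tilde\pi)\right).$$

The transport enters only through its excess cost, which vanishes exactly for optimal couplings. No regularity or stability of optimal maps is needed.

### 5.2 Convergence under Optimal Transport

From now on, epoch lengths are geometric on $\{1,2,\dots\}$ with mean $M$. They are independent of each other and of the indices.

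**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with optimal couplings, the implicit step, $\eta=1/(3L)$ and $M=\lceil6\kappa\rceil$. Then*
$$\mathbb E\,\mathcal E(\tilde\pi_I)\le(3/4)^I\mathcal E(\tilde\pi_0).$$
*Relative error $\epsilon$ is therefore reached at expected cost $O((N+\kappa)\log\epsilon^{-1})$.*

The proofs are in Appendix B. Theorems 1 and 2 both apply to Example 1, with the same entropy step and geometric epoch lengths. **Changing only the transport changes the complexity by a polynomial factor**, even if the step size and epoch lengths are retuned.

## 6 Accelerated Riemannian SVRG

### 6.1 Constructing the Accelerated Algorithm

We keep the snapshot at $\tilde\pi_i$ and change the measure from which the epoch starts.

> **Algorithm 2: Accelerated Riemannian SVRG**
>
> Set $\tilde\pi_{-1}=\tilde\pi_0$, $\eta=1/(3L)$ and $M=N$. For $i=0,\dots,I-1$:
>
> 1. Couple $X\sim\tilde\pi_i$ and $X'\sim\tilde\pi_{i-1}$ optimally.
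> 2. Let $\rho_i$ be the law of $X+\frac{i+1}{i+4}(X-X')$.
> 3. Run one epoch from $\rho_i$ with snapshot $\tilde\pi_i$, optimal couplings and implicit steps. Its last iterate is $\tilde\pi_{i+1}$.

Because Wasserstein space is nonnegatively curved, the Euclidean distance inequality for averages can fail, while the one for extrapolations remains valid. Algorithm 2 extrapolates and never averages iterates, so its analysis needs no curvature constant.

### 6.2 Convergence of the Accelerated Algorithm

**Theorem 3.** *Under Assumption 1, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal E(\tilde\pi_I)\le\frac{9\mathcal E(\tilde\pi_0)+6LW^2(\tilde\pi_0,\mu)/N}{(I+3)^2}.$$
*If Assumption 2 also holds, restarting every $\lceil\sqrt{18+24\kappa/N}\rceil$ epochs gives relative error $\epsilon$ at expected cost $O((N+\sqrt{N\kappa})\log\epsilon^{-1})$.*

The proof is in Appendix C.

**Remark 2.** Our problem class contains Euclidean finite sums. Given $\gamma$-strongly convex, $L$-smooth functions $\varphi_j$ with average $\varphi$, let
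$$f_j(\pi)=\varphi_j(m_\pi)+\frac\gamma2\int|x-m_\pi|^2d\pi,$$
where $m_\pi$ is the mean of $\pi$. Then
$$\mathcal E(\pi)=\varphi(m_\pi)-\min\varphi+D_{KL}\big(\pi\,\|\,\mathcal N(m_\pi,\mathrm{Id}/\gamma)\big),$$
and both assumptions hold. A gradient query reveals only $\nabla\varphi_j(m_\pi)$, so Euclidean lower bounds transfer. For $\kappa\ge N$, Theorem 3 matches the order $\sqrt{N\kappa}\log\epsilon^{-1}$ that Lan and Zhou (2018) prove necessary for randomized incremental gradient methods.

## 7 Conclusion

Isometric transports on Wasserstein space are not interchangeable for variance reduction. Following the particles costs about $\sqrt N\kappa$ gradients even on convex Gaussian problems. Optimal transport recovers the Euclidean rates, both with and without acceleration.

As in Yi and Wang, we count gradient fields. We do not count the work of computing couplings and JKO steps, which have closed forms for Gaussians but are expensive in general. Whether the path transport attains $N+\sqrt N\kappa$ globally, or on non-Gaussian problems, is not settled here.

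## A Proofs in Section 4

### A.1 Proof of Proposition 1

The block evolves independently of $(x_2,x_3)$. This is immediate for the explicit step. For the implicit step, suppose that $\rho$ is a product of two measures. Both $H(\nu)$ and $W^2(\nu,\rho)$ are at least the sums of the corresponding marginal quantities, with equality for product $\nu$. Hence $J_\eta\rho$ is the product of the marginal JKO steps. It has a density, so the optimal plan is unique and is also a product.

Write the blocks of $X$ and $Y$ as $BG$ and $\tilde BG$, and let $\hat S_j=S_j\oplus0$. The block of $Z$ is $CG$, where
$$C=(1-\eta)B-\eta\hat S_\xi(B-\tilde B).$$
The explicit step gives $B^+=C+\eta B^{-\top}$. For the implicit step, the Gaussian JKO formula (Wibisono, 2018, Example 8) gives
$$B^+=\tfrac12\left(\mathrm{Id}+\big(\mathrm{Id}+4\eta(CC^\top)^{-1}\big)^{1/2}\right)C,$$
which satisfies $B^+=C+\eta(B^+)^{-\top}$.

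Both updates are smooth near $B=\tilde B=\mathrm{Id}$, where they give $B^+=\mathrm{Id}$. Substituting $B=\mathrm{Id}+t\delta+O(t^2)$ yields
$$\delta^+=(1-\eta)\delta-\eta\hat S_\xi(\delta-\tilde\delta)-\eta\begin{cases}\delta^\top&\text{(explicit)},\\(\delta^+)^\top&\text{(implicit)}.\end{cases}$$
For $\delta=\delta(a,\omega)$ and $z=a+w$, we have
$$\delta^\top=\delta(a,-\omega),\qquad \hat S_\xi(\delta-\tilde\delta)=\delta\big(\tfrac12S_\xi z,\tfrac12S_\xi z\big).$$
Taking symmetric and antisymmetric parts gives (1), with $(q,\alpha,\alpha')$ equal to
$$\left(1-2\eta,\ \frac\eta2,\ \frac\eta2\right)\qquad\text{or}\qquad\left(\frac{1-\eta}{1+\eta},\ \frac{\eta}{2(1+\eta)},\ \frac{\eta}{2(1-\eta)}\right),$$
respectively. These satisfy the stated bounds.

Finally, the KL divergence of the block is
$$\tfrac12\operatorname{tr}(BB^\top-\mathrm{Id})-\log\det B=\tfrac{t^2}2\operatorname{tr}(\delta\delta^\top+\delta^2)+O(t^3)=2t^2|a|^2+O(t^3).\qquad\square$$

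### A.2 Proof of Theorem 1

We first bound the growth over one epoch.

**Lemma 2.** *Suppose that $\eta<1/200$ and $\eta^2\ge180/N$. Run (1) for $M\ge1$ steps from $(a_0,-a_0)$, and put $\Gamma_M=N^{-2}e^{\eta^2M/10}$. Then $\mathbb E|a_M|^2\ge\Gamma_M|a_0|^2$. In case (b), $|a_M|^2\ge\Gamma_M|a_0|^2$ with probability at least $1-2/N$.*

*Proof.* We may assume $a_0\ne0$. Define
$$c=\frac{\eta^2}{4(1-q)}\in\left[\frac\eta8,\frac\eta4\right],\qquad Q(a,w)=|w|^2+2c\,a\cdot w+\frac c4|a|^2.$$
Since $|2c\,a\cdot w|\le\frac12|w|^2+2c^2|a|^2$ and $c\le1/16$,
$$\tfrac12|w|^2+\tfrac c8|a|^2\le Q(a,w)\le2|w|^2+|a|^2.\tag{2}$$
Thus $Q$ is positive definite. Write $Q_n$ for its value after $n$ steps, so that $Q_0\ge|a_0|^2/2$.

*Growth in expectation.* Put $z=a+w$ and
$$\sigma=\alpha'^2+2c\alpha\alpha'+\tfrac c4\alpha^2\in[\eta^2/4,\eta^2/3].$$
Since $|S_\xi z|=|z|$, expanding the quadratic form gives
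$$Q(a^+,w^+)=\bar Q-2v\cdot S_\xi z,\qquad\bar Q=Q(qa,w)+\sigma|z|^2.$$
Here $v$ is the vector for which $v\cdot y$ is the $Q$-inner product of $(qa,w)$ and $(\alpha y,\alpha'y)$. By Cauchy–Schwarz, $|v|^2\le\sigma Q(qa,w)\le\sigma\bar Q$.

The choice of $c$ cancels the mixed terms in the following estimate:
$$\bar Q-Q\ge-\frac{\eta^2}2a\cdot w-\frac{\eta^2}8|a|^2+\frac{\eta^2}4|a+w|^2=\frac{\eta^2}8\big(|a|^2+2|w|^2\big)\ge\frac{\eta^2}8Q.\tag{3}$$
As $\mathbb ES_\xi=0$ and $1+\eta^2/8\ge e^{\eta^2/9}$, we obtain
$$\mathbb EQ_{M-1}\ge e^{\eta^2(M-1)/10}Q_0.\tag{4}$$

*Growth with high probability.* In case (b), anticommutation makes $S_1z,\dots,S_{N/2}z$ orthogonal, each of length $|z|$. By (2) and Cauchy–Schwarz, $|z|^2\le(2+8/c)Q\le66Q/\eta$. Set $r_j=-2v\cdot S_jz/\bar Q$, so that $Q(a^+,w^+)=\bar Q(1+r_\xi)$. Bessel's inequality gives
$$\sum_{j\le N/2}r_j^2\le\frac{4|v|^2|z|^2}{\bar Q^2}\le\frac{4\sigma|z|^2}{\bar Q}\le88\eta\le\frac12.$$
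Pairing $j$ with $j+N/2$ and using (3), we get
$$\mathbb E_\xi\frac1{Q(a^+,w^+)}=\frac2{N\bar Q}\sum_{j\le N/2}\frac1{1-r_j^2}\le\frac{1+2/N}{\bar Q}\le\frac{e^{2/N-\eta^2/9}}{Q}\le\frac{e^{-\eta^2/10}}Q.$$
Iterate this bound and apply Markov's inequality to $1/Q_{M-1}$. With probability at least $1-1/N$,
$$Q_{M-1}\ge N^{-1}e^{\eta^2(M-1)/10}Q_0.\tag{5}$$

*The last step.* Let $(a,w)$ be the state after $M-1$ steps, and put $p=q^2|a|^2+\alpha^2|z|^2$. By (2), $Q_{M-1}\le5|a|^2+4|z|^2$. Hence
$$p\ge\frac{\alpha^2}4Q_{M-1}\ge\frac{\eta^2}{17}Q_{M-1}.$$
Moreover, $|a_M|^2=p(1+r'_\xi)$ with $r'_j=-2q\alpha\,a\cdot S_jz/p$. Since $r'_\xi$ has mean zero, (4) gives
$$\mathbb E|a_M|^2\ge\frac{\eta^2}{40}e^{\eta^2M/10}|a_0|^2\ge\Gamma_M|a_0|^2.$$

In case (b), Bessel's inequality gives $\sum_{j\le N/2}(r'_j)^2\le1$. Thus at most one of the $N$ indices has $r'_j<-3/4$. Together with (5), this shows that with probability at least $1-2/N$,
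$$|a_M|^2\ge\frac{\eta^2}{160N}e^{\eta^2M/10}|a_0|^2\ge\Gamma_M|a_0|^2.\qquad\square$$

*Proof of Theorem 1.* The initial KL divergence is $6t^2+O(t^3)$. For every $\eta$, the explicit iterates are well-defined nondegenerate Gaussians when $t$ is small. Indeed, $X=Y\sim\mu$ is a fixed point, the updates are continuous there, and there are finitely many index sequences.

Both entropy steps preserve the mean. For the explicit step, the score has mean zero. For the implicit step, $H$ is translation invariant, and matching the means minimizes $W$ over translations. Hence the means of $x_2$ and $x_3$ are multiplied at each step by $1-\eta\gamma$ and $1-\eta L$.

A law with mean $b$ has KL divergence at least $\lambda b^2/2$ from $\mathcal N(0,1/\lambda)$. Since marginalization does not increase KL divergence,
$$R\ge\tfrac13\max\left\{(1-\eta\gamma)^{2T},(1-\eta L)^{2T}\right\}.$$
If $\eta\ge1/200=2/L$, then $R\ge1/3$. If $\eta\gamma T\le1/8$, Bernoulli's inequality gives $R\ge1/4$.

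In the remaining case, $\eta<1/200$ and $\eta T>\kappa/3200$. The definition of $K$ then gives $(\eta T)^2\ge900K^2\log N/N$. Since $T\le K$ and $NI\le K$,
$$\eta^2\ge\frac{900\log N}N\ge\frac{180}N,\qquad\eta^2T\ge900I\log N.\tag{6}$$
Lemma 2 therefore applies conditionally to every epoch, and
$$\prod_i\Gamma_{M_i}=N^{-2I}e^{\eta^2T/10}\ge1.$$
The final value of $a$ thus satisfies $\mathbb E|a|^2\ge1$. In case (b), it satisfies $|a|^2\ge1$ except with probability at most $2I/N\le\kappa N^{-3/2}$. Proposition 1 gives $R\ge|a|^2/3$, which proves both claims. $\square$

**Remark 3.** Minibatches do not avoid the bound in expectation. With $b$ independent indices per step in case (a), the averaged sign has variance $1/b$ and the cost is $NI+bT$. Replace $\eta^2$ by $\eta^2/b$ in the definitions of $c$ and $\Gamma_M$. Then (3), (4), the last-step expectation bound and (6) hold with the same replacement.

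### A.3 Proof of Proposition 2

Let $A_j$ be the Hessian of $V_j$ and let $A$ be their average. Translate so that $\mu=\mathcal N(0,A^{-1})$. On affine maps $u(y)=Uy+b$ in $L^2(\mu)$, define
$$(\mathcal Ku)(y)=(AU+U^\top A)y+Ab.$$
This operator is self-adjoint, because
$$\langle\mathcal Ku,u'\rangle=\operatorname{tr}(AUA^{-1}U'^\top)+\operatorname{tr}(UU')+b\cdot Ab'.$$
Its range consists of the maps with symmetric linear part. On those maps it acts by $(U,b)\mapsto(AU+UA,Ab)$, so its nonzero eigenvalues lie in $[\gamma,2L]$. Let $\Pi$ be the orthogonal projection onto its range.

If $\pi$ is the law of the affine image $X=y+tu(y)+O(t^2)$, direct expansion gives
$$\nabla\log\frac{d\pi}{d\mu}(X)=t(\mathcal Ku)(y)+O(t^2),\qquad D_{KL}(\pi\|\mu)=\frac{t^2}2\langle u,\mathcal Ku\rangle+O(t^3).$$
Within an epoch, the first-order terms therefore satisfy
$$u_{n+1}=Pu_n+\zeta_n,\qquad P=\mathrm{Id}-\eta\mathcal K,\qquad\zeta_n=-\eta(A_{\xi_n}-A)(u_n-u_0).$$
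Here $0\preceq P\preceq\mathrm{Id}$, and the $\zeta_n$ are martingale differences.

Condition on $u_0$ and let $r=\max_{n\le N}\mathbb E\|u_n-u_0\|^2$. Since $\|A_j-A\|_{\rm op}\le L$,
$$\sum_{n<N}\mathbb E\|\zeta_n\|^2\le N\eta^2L^2r=r/4.$$
Unrolling the recursion gives $r\le\|(\mathrm{Id}-P^N)u_0\|^2+r/4$. It follows that
$$\mathbb E\|\Pi u_N\|^2\le\|P^N\Pi u_0\|^2+r/4\le\|P^N\Pi u_0\|^2+\tfrac13\|(\mathrm{Id}-P^N)\Pi u_0\|^2.$$
On the range of $\Pi$, each eigenvalue $p$ of $P^N$ lies in $[0,e^{-\sqrt N/(2\kappa)}]$, and
$$p^2+\tfrac13(1-p)^2\le1-\tfrac23(1-p).$$
Iterate over the epochs and use $\gamma\|\Pi u\|^2\le\langle u,\mathcal Ku\rangle\le2L\|\Pi u\|^2$. The limit in $t$ commutes with the expectation, which is a finite sum. $\square$

## B Proofs in Section 5

### B.1 Proof of Proposition 3

Let $g_j=\nabla f_j(X)-\nabla f_j(Y)+\nabla f(Y)$ and $e_j=g_j-\nabla f(X)$. Then $\sum_je_j=0$.

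We first bound the variance. With $h=\nabla f_j(Y)-\nabla f_j(X)$ and $Y'=Y-h/L$, Assumption 1 gives
$$0\le D_j(Y',X)=D_j(Y,X)+D_j(Y',Y)+\langle h,Y'-Y\rangle\le D_j(Y,X)-\frac{\|h\|^2}{2L}.$$
Consequently,
$$\mathbb E\|e_\xi\|^2\le\mathbb E\|\nabla f_\xi(X)-\nabla f_\xi(Y)\|^2\le2LD(Y,X).\tag{7}$$

Fix $\nu$ with $F(\nu)<\infty$. Let $U\sim\nu$ be coupled with $(X,Y)$ in any way that does not depend on the index. By gluing, we can place the outputs $X_j^+\sim\pi_j^+$ for all $j$ on the same space, with each $X_j^+$ optimally coupled to $X-\eta g_j$. Lemma 1 gives
$$\begin{aligned}H(\pi_j^+)-H(\nu)+\frac{W^2(\pi_j^+,\nu)}{2\eta}&\le\frac{\|X-\eta g_j-U\|^2-\|X-\eta g_j-X_j^+\|^2}{2\eta}\\&=\frac{\|X-U\|^2-\|X-X_j^+\|^2}{2\eta}+\langle g_j,U-X_j^+\rangle.\end{aligned}$$
Assumption 1 gives
$$f(\pi_j^+)-f(\nu)\le\langle\nabla f(X),X_j^+-U\rangle+\frac L2\|X_j^+-X\|^2-D(U,X).$$

When these inequalities are added, the inner products combine to $\langle e_j,U-X\rangle+\langle e_j,X-X_j^+\rangle$. The first term averages to zero over $j$. Since $\frac1{2\eta}-\frac L2=L$, the second is absorbed by
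$$\langle e_j,X-X_j^+\rangle-L\|X-X_j^+\|^2\le\frac{\|e_j\|^2}{4L}.$$
Averaging and applying (7), we obtain
$$\mathbb E\left[F(\pi^+)+\frac{W^2(\pi^+,\nu)}{2\eta}\right]\le F(\nu)+\frac{\|X-U\|^2}{2\eta}-D(U,X)+\tfrac12D(Y,X).\tag{8}$$

Use (8) with weight $\theta$ for $\nu=\mu$ and $U$ optimally coupled to $X$. Use it with weight $1-\theta$ for $\nu=\tilde\pi$ and $U=Y$. Since $D\ge0$ and $1-\theta\ge1/2$, the Bregman terms have a nonpositive sum. The remaining terms give the claim. $\square$

### B.2 Proof of Theorem 2

**Lemma 3.** *Under Assumption 1, run an epoch from any $\rho\in\mathcal P$ with snapshot $\tilde\pi$, optimal couplings, implicit steps and $\eta=1/(3L)$. Let its length be geometric with mean $M$, and put $\Delta=\eta M$. Its output $\hat\pi$ satisfies*
$$\mathbb E\left[2\Delta\mathcal E(\hat\pi)+\Phi(\hat\pi)\right]\le2\Delta(1-\theta)\mathcal E(\tilde\pi)+\Phi(\rho).$$

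*Proof.* Continue the inner iterates $\pi_0=\rho,\pi_1,\dots$ indefinitely, and let $\phi_n=\mathbb E\Phi(\pi_n)$. Proposition 3 gives
$$\mathbb E\,\mathcal E(\pi_n)\le(1-\theta)\mathcal E(\tilde\pi)+\frac{\phi_{n-1}-\phi_n}{2\eta}.\tag{9}$$
In particular, $\phi_n\le\phi_0+2\eta n\mathcal E(\tilde\pi)$, so all the expectations below are finite.

For the independent geometric length $\tau$, memorylessness gives
$$\mathbb E\phi_{\tau-1}=\frac{\phi_0}M+\left(1-\frac1M\right)\mathbb E\phi_\tau.$$
Hence $\mathbb E[\phi_{\tau-1}-\phi_\tau]=(\phi_0-\mathbb E\phi_\tau)/M$. Average (9) over $n=\tau$ and multiply by $2\Delta$. $\square$

*Proof of Theorem 2.* Apply Lemma 3 with $\rho=\tilde\pi=\tilde\pi_i$ and $\theta=1/2$. By Assumption 2 and $\gamma\Delta\ge2$, conditionally on the past,
$$\mathbb E\,\mathcal E(\tilde\pi_{i+1})\le\tfrac12\mathcal E(\tilde\pi_i)+\frac{W^2(\tilde\pi_i,\mu)}{4\Delta}\le\left(\frac12+\frac1{2\gamma\Delta}\right)\mathcal E(\tilde\pi_i)\le\tfrac34\mathcal E(\tilde\pi_i).$$
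Each epoch has expected cost $N+M$. $\square$

## C Proofs in Section 6

*Proof of Theorem 3.* We use the potential of Beck and Teboulle (2009), rewritten in terms of distances. Set
$$s_i=\frac{i+3}2,\qquad\mathcal E_i=\mathcal E(\tilde\pi_i),\qquad h_i=W^2(\tilde\pi_i,\mu),\qquad v_i=W^2(\tilde\pi_i,\tilde\pi_{i-1}).$$
In epoch $i$, take $\theta=1/s_{i+1}\le1/2$. The momentum coefficient is $\beta=(s_i-1)/s_{i+1}$.

Let $(X,X')$ be the coupling in Algorithm 2, and glue to it $U\sim\mu$ optimally coupled with $X$. We have the identity
$$\|X+\beta(X-X')-U\|^2=(1+\beta)\|X-U\|^2-\beta\|X'-U\|^2+\beta(1+\beta)\|X-X'\|^2.$$
The pair $(X',U)$ need not be optimal, but its cost is at least $h_{i-1}$ and has a negative coefficient. Hence
$$W^2(\rho_i,\mu)\le(1+\beta)h_i-\beta h_{i-1}+\beta(1+\beta)v_i.$$
Also $W^2(\rho_i,\tilde\pi_i)\le\beta^2v_i$. Combining these bounds gives
$$s_{i+1}^2\Phi(\rho_i)\le(s_{i+1}+s_i-1)h_i-(s_i-1)h_{i-1}+s_i(s_i-1)v_i.\tag{10}$$

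Define
$$\Psi_i=s_ih_i-(s_i-1)h_{i-1}+s_i(s_i-1)v_i.$$
The triangle inequality $\sqrt{h_{i-1}}\le\sqrt{h_i}+\sqrt{v_i}$ implies
$$\Psi_i\ge\big(\sqrt{h_i}-(s_i-1)\sqrt{v_i}\big)^2\ge0.$$

Multiply the inequality of Lemma 3 by $s_{i+1}^2$, insert (10), and subtract $(s_{i+1}-1)h_i$ from both sides. Since $s_{i+1}(s_{i+1}-1)\le s_i^2$, we obtain, conditionally on the past,
$$\mathbb E\left[2\Delta s_{i+1}^2\mathcal E_{i+1}+\Psi_{i+1}\right]\le2\Delta s_i^2\mathcal E_i+\Psi_i.$$
Now $\Psi_0=h_0$, $s_0=3/2$ and $\Delta=N/(3L)$. Therefore
$$\mathbb E\,\mathcal E_I\le\frac{s_0^2\mathcal E_0+h_0/(2\Delta)}{s_I^2}=\frac{9\mathcal E_0+6Lh_0/N}{(I+3)^2}.$$

Under Assumption 2, the numerator is at most $(9+12\kappa/N)\mathcal E_0$. A run of $I=\lceil\sqrt{18+24\kappa/N}\rceil$ epochs thus halves the expected error, at expected cost $2NI=O(N+\sqrt{N\kappa})$. Performing $\lceil\log_2\epsilon^{-1}\rceil$ such runs completes the proof. $\square$
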